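\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\tm}{\widetilde{\mu}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\he}{\widehat{\epsilon}}
\newcommand{\Sob}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GCV}{GCV}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Weighted Generalized Cross-Validation for Penalized Spline M-Estimators: Inconsistency, Exact Rates and an Optimal Alternative}
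\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust spline estimators of location for discretely sampled functional data are known to be rate optimal when the penalty parameter is a suitable deterministic sequence. In practice, this parameter is chosen by weighted generalized cross-validation (GCV). We prove that weighted GCV is consistent for all admissible error distributions if and only if the loss is a possibly asymmetric power of $|x|$. For every other convex loss, including Huber's, it is inconsistent for a population of two smooth curves observed with Gaussian noise, however dense the sampling. For the absolute and quantile losses we find a sharp threshold. Below it, the criterion undersmooths drastically. Above it, we determine the exact worst-case rate, which misses the nonparametric minimax rate by a logarithmic factor. Heavy tails can make this loss polynomial. We then show that a sandwich criterion, which uses no estimate of the within-curve covariance, satisfies an oracle inequality with leading constant one for smooth and non-smooth losses and any number of observations per curve. The resulting estimator is adaptive and, for dense data, obeys a functional central limit theorem.
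\end{abstract}

\section{Introduction}

In functional data analysis one rarely sees whole curves. The available information on a sample of random functions $X_i=\mu_0+U_i$ usually consists of measurements
\begin{align}
\label{eq:model}
Y_{ij}=\mu_0(T_{ij})+U_i(T_{ij})+\zeta_{ij}, \quad (j=1,\ldots,m;\ i=1,\ldots,n),
\end{align}
taken at random points $T_{ij}\in[0,1]$ and subject to noise $\zeta_{ij}$. If the location function $\mu_0$ has $s$ derivatives, the minimax rate in squared $\mathcal{L}^2$ distance is $n^{-1}+(nm)^{-2s/(2s+1)}$ \citep{Cai:2011}. Least-squares penalized splines attain it \citep{Xiao:2020}. So do spline estimators based on general convex losses, which tolerate heavy tails: see \citet{KVA:2023} for smoothing splines, \citet{Kal:2025} for penalized splines and \citet{KNC:2026} for multidimensional domains.

The rates in \citet{Kal:2025} concern a deterministic penalty parameter $\lambda$. The estimators computed there select $\lambda$ by \textit{weighted GCV}, that is, by applying the criterion of \citet{CW:1979} to the last step of iteratively reweighted least squares. This practice goes back at least to \citet{CEH:1991}. It is therefore important to know whether the optimality and the robustness of the estimator survive its tuning.

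We know of no answer, even for $m=1$. The optimality theory of GCV \citep{Li:1986, Andrews:1991} concerns linear smoothers. The same is true of the results of \citet{HW:1993} and \citet{XH:2012} on the leave-one-curve-out method of \citet{RS:1991}, and of the recent work of \citet{PS:2026} on series estimators of the mean. For robust fits with independent observations, \citet{CR:2001} proposed resistant criteria, \citet{Leung:2005} studied cross-validation of kernel smoothers, and \citet{BS:2022} studied tuning in linear models with Gaussian covariates. These works treat other criteria and do not cover the sparse-to-dense transition.

This paper shows that the answer is negative for every loss, and provides a remedy.
\begin{enumerate}[label=(\roman*)]
\item Weighted GCV is consistent for all admissible distributions exactly when the loss is a power loss (Theorem~\ref{Thm:1}). The Huber loss fails, and it can fail with symmetric errors.
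\item For every power loss, weighted GCV can undersmooth so much that the penalty brings no gain in rate. For the absolute loss with a penalty on the $r$th derivative, we locate the threshold at which this happens. On the favourable side, the worst-case rate for $s=r$ is
\begin{align*}
n^{-1}+(nm)^{-2r/(2r+1)}(\log n)^{1/(2r+1)},
\end{align*}
and it deteriorates further if the errors have no mean (Theorem~\ref{Thm:2}).
\item A sandwich criterion is asymptotically optimal for every loss in our class and every sequence $m=m_n$. It needs no moments of the errors when the loss is Lipschitz (Theorem~\ref{Thm:3}).
\end{enumerate}
The form of the last criterion is classical \citep{KK:1996, Powell:1991}. What we add is its optimality for non-smooth losses and functional data, and the fact that it can ignore the dependence within curves. This contrasts with the usual recommendation for data on a common grid \citep[see, e.g.,][]{Scheipl:2026}.

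Section~\ref{sec:2} defines the estimators and the two criteria. Section~\ref{sec:3} derives an expansion along the regularization path and proves the three theorems. Section~\ref{sec:4} applies them to common losses and Section~\ref{sec:5} concludes. The technical lemmas are proved in the appendix.

\section{Penalized Spline M-Estimators and Their Tuning}
\label{sec:2}

Fix integers $1\leq r<p$ and let $S$ be the space of splines of order $p$ on $[0,1]$ with $K$ equidistant interior knots, so that $\dim S=K+p$. Write $N=nm$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal{L}^2([0,1])$, and let $\Sob^s$ be the corresponding Sobolev space of order $s$. For a convex loss $\rho$ with subgradient $\psi$ and for $\lambda>0$, define
\begin{align}
\label{eq:est}
\hm_\lambda=\argmin_{f\in S}\Big[L_n(f)+\frac{\lambda}{2}\|f^{(r)}\|^2\Big], \qquad L_n(f)=\frac1N\sum_{i,j}\rho\big(Y_{ij}-f(T_{ij})\big).
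\end{align}
Under our assumptions the objective is almost surely coercive once $N\geq r$. If it has several minimizers we take the one of smallest $\mathcal{L}^2$ norm. The residuals are $\he_{ij}(\lambda)=Y_{ij}-\hm_\lambda(T_{ij})$.

Let $\mathbf{B}$ be the vector of B-splines and, for weights $w_{ij}\geq 0$, put
\begin{align*}
\mathbf{G}[w_{ij}]=\frac1N\sum_{i,j}w_{ij}\mathbf{B}(T_{ij})\mathbf{B}(T_{ij})^\top, \qquad \boldsymbol{\Omega}=\int_0^1\mathbf{B}^{(r)}(t)\mathbf{B}^{(r)}(t)^\top\dd t .
\end{align*}
Iteratively reweighted least squares uses the weight function $W(x)=\psi(x)/x$. With $\mathbf{G}_\lambda=\mathbf{G}[W(\he_{ij}(\lambda))]$ and $\chi(x)=x\psi(x)$, which is the weighted squared residual $W(x)x^2$, the weighted GCV criterion is
\begin{align}
\label{eq:gcv}
\GCV(\lambda)=\frac{N^{-1}\sum_{i,j}\chi(\he_{ij}(\lambda))}{\{1-\tau(\lambda)/N\}^2}, \qquad \tau(\lambda)=\Tr\big[(\mathbf{G}_\lambda+\lambda\boldsymbol{\Omega})^{-1}\mathbf{G}_\lambda\big].
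\end{align}
Since $\tau(\lambda)=K+p-\lambda\Tr[(\mathbf{G}_\lambda+\lambda\boldsymbol{\Omega})^{-1}\boldsymbol{\Omega}]$, the trace lies in $[0,K+p]$ and increases with $\mathbf{G}_\lambda$ in the Loewner order. For the quantile losses we set $W(0)=\infty$ and read $\tau$ as a monotone limit. For the other losses, any positive value of $W(0)$ may be used.

To define the alternative, let $\he_{ij}^{\,0}=\he_{ij}(K^{-2r})$ be the residuals of a lightly penalized pilot fit and let $b=1/\log n$. The \textit{sandwich criterion} is
\begin{align}
\label{eq:sc}
\SC(\lambda)=L_n(\hm_\lambda)+\frac1N\Tr\big[(\widehat{\mathbf{A}}+\lambda\boldsymbol{\Omega})^{-1}\widehat{\mathbf{V}}\big],
\end{align}
where
\begin{align*}
\widehat{\mathbf{A}}=\mathbf{G}\bigg[\frac{\psi(\he_{ij}^{\,0}+b)-\psi(\he_{ij}^{\,0}-b)}{2b}\bigg], \qquad \widehat{\mathbf{V}}=\mathbf{G}\big[\psi(\he_{ij}^{\,0})^2\big].
\end{align*}
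Both matrices are banded and are computed only once. We write $\hl$ and $\check\lambda$ for any values at which $\GCV$ and $\SC$, respectively, are within $1/N$ of their infimum over $(0,\infty)$.

\section{Asymptotic Theory}
\label{sec:3}

\subsection{Preliminaries}

Put $\epsilon_{ij}=U_i(T_{ij})+\zeta_{ij}$ and $\epsilon(t)=U_1(t)+\zeta_{11}$. We work under the following assumptions.
\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item \label{A1} $\rho$ is convex and $\rho(0)=0<\rho(x)$ for $x\neq0$. There is an $M_1$ such that $|\psi(x+y)-\psi(x)|\leq M_1$ for all $x$ and all $|y|\leq1$.
\item \label{A2} The measurable processes $U_i$, the variables $\zeta_{ij}$ and the points $T_{ij}$ form three independent i.i.d.\ families, whose laws do not depend on $n$. The density $q$ of $T_{ij}$ is bounded away from zero and infinity.
\item \label{A3} $\E\psi(\epsilon(t))=0$ for all $t$, $\sup_t\E\psi(\epsilon(t))^4<\infty$, and $\sup_t|\E\psi(\epsilon(t)+u)-\delta(t)u|=o(u)$ as $u\to0$. The functions $\delta$ and $v(t)=\E\psi(\epsilon(t))^2$ are continuous and positive.
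\item \label{A4} $K\geq n^{\kappa}$ and $K^2\leq n^{1-\kappa}$ for some $\kappa\in(0,1/3]$. The function $\mu_0$ may depend on $n$, but is bounded in $\Sob^s$ for some integer $1\leq s\leq r$.
\end{enumerate}
Assumptions \ref{A1}--\ref{A3} are close to those of \citet{Kal:2025}. The main additions are the fourth moment of $\psi$, which is automatic for bounded $\psi$, and the continuity of $\delta$ and $v$. Assumption \ref{A3} defines $\mu_0$ as the location function associated with $\rho$. The $U_i$ need not be smooth and may include a noise process, and $\zeta_{ij}=0$ is allowed. There is no condition on $m=m_n\geq1$. Because $\mu_0$ may vary with $n$, our upper bounds are uniform over Sobolev balls.

Limits are taken as $n\to\infty$ and ``w.h.p.'' means with probability tending to one. Outer probability is understood where needed. The letters $c$ and $C$ denote positive constants that may change from line to line.

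Define $\langle f,g\rangle_*=\int_0^1 fg\,\delta q$, whose norm is equivalent to $\|\cdot\|$, and $\|f\|_\lambda^2=\|f\|_*^2+\lambda\|f^{(r)}\|^2$. Choose a basis $e_1,\ldots,e_{K+p}$ of $S$ that is orthonormal for $\langle\cdot,\cdot\rangle_*$ and has orthogonal $r$th derivatives, ordered so that $\gamma_k=\|e_k^{(r)}\|^2$ is nondecreasing. Put
\begin{align*}
h_k=h_k(\lambda)=\frac{1}{1+\lambda\gamma_k}, \qquad v_k=\int_0^1 e_k^2\,vq, \qquad d(\lambda)=\sum_kh_k, \qquad D(\lambda)=\sum_kh_kv_k .
\end{align*}
The $v_k$ are bounded away from zero and infinity, so Lemma~\ref{Lem:spl} gives
\begin{align}
\label{eq:dim}
D(\lambda)\asymp d(\lambda)\asymp\sum_kh_k^2\asymp k_\lambda:=\min\big(K,\lceil\lambda^{-1/(2r)}\rceil\big).
\end{align}

The observations are independent conditionally on the curves. This suggests measuring the error from the function that complete curves would deliver. With $\bar\psi(x)=\E\psi(x+\zeta_{11})$, define
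\begin{align*}
\bar\mu_n=\mu_0+Z_n, \qquad Z_n(t)=\frac{1}{n\delta(t)}\sum_{i=1}^n\bar\psi(U_i(t)).
\end{align*}
Then $\E\|Z_n\|_*^2\leq C/n$. For the square loss and centred noise, $\bar\mu_n$ is the sample mean of $X_1,\ldots,X_n$. Let $H_\lambda f=\sum_kh_k\langle f,e_k\rangle_*e_k$ and
\begin{align*}
B(\lambda)=\|\bar\mu_n-H_\lambda\bar\mu_n\|_*^2, \qquad R(\lambda)=B(\lambda)+\frac1N\sum_kh_k^2v_k, \qquad \Delta_n=\frac1n+K^{-2s}+\frac{\log^3n}{N}.
\end{align*}
We call a possibly random sequence $\lambda=\lambda_n$ \textit{consistent} if $\|\hm_\lambda-\mu_0\|=\op(1)$.

\begin{prop}
\label{prop:1}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=\arabic*.]
\item A sequence $\lambda$ is consistent if $\lambda=\op(1)$, or if $L_n(\hm_\lambda)\leq L_n(\mu_0)+\op(1)$. Every consistent sequence satisfies $L_n(\hm_\lambda)=L_n(\mu_0)+\op(1)$.
\item There are random variables $A_n$ such that, for every consistent sequence $\lambda$,
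\begin{align}
\|\hm_\lambda-\bar\mu_n\|_*^2&=R(\lambda)+\op(R(\lambda)+\Delta_n), \label{eq:loss}\\
L_n(\hm_\lambda)&=A_n+\tfrac12R(\lambda)-D(\lambda)/N+\op(R(\lambda)+\Delta_n). \label{eq:fit}
\end{align}
\item For deterministic $\lambda\to0$, $R(\lambda)\leq C\{K^{-2s}+\lambda^{s/r}+d(\lambda)/N\}+\op(n^{-1})$.
\end{enumerate}
\end{prop}

\begin{proof}
Part 1 follows from Lemma~\ref{Lem:loc} and the bound
\begin{align}
\label{eq:lip}
|L_n(f)-L_n(\mu_0)|\leq\|f-\mu_0\|_\infty\Big(M_1+\frac1N\sum_{i,j}|\psi(\epsilon_{ij})|\Big), \qquad \|f-\mu_0\|_\infty\leq1 .
\end{align}

For Part 2 we compare $\hm_\lambda$ with a linear smoother, an idea due to \citet{Cox:1983}. Let
\begin{align*}
\Psi_n(f)=\frac1N\sum_{i,j}\psi(\epsilon_{ij})f(T_{ij}), \qquad Q(f)=\tfrac12\|f-\mu_0\|_*^2-\Psi_n(f-\mu_0),
\end{align*}
and $F_\lambda(f)=Q(f)+\lambda\|f^{(r)}\|^2/2$. Given $\mathcal{U}=(U_1,\ldots,U_n)$, the mean of $\Psi_n(f)$ is $\langle Z_n,f\rangle_*$. Put
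\begin{align*}
\xi_k=N^{1/2}\{\Psi_n(e_k)-\langle Z_n,e_k\rangle_*\}, \qquad \theta_k=\langle\bar\mu_n,e_k\rangle_*, \qquad y_k=\theta_k+N^{-1/2}\xi_k .
\end{align*}
On $S$, $Q(f)$ equals $\frac12\sum_k(\langle f,e_k\rangle_*-y_k)^2$ plus a term free of $f$. Hence $F_\lambda$ is minimized over $S$ by $\tm_\lambda=\sum_kh_ky_ke_k$, and
\begin{align}
\label{eq:sq}
F_\lambda(f)=F_\lambda(\tm_\lambda)+\tfrac12\|f-\tm_\lambda\|_\lambda^2, \qquad f\in S.
\end{align}
Expanding the squares gives, with $A_n'$ free of $\lambda$,
\begin{align*}
\|\tm_\lambda-\bar\mu_n\|_*^2&=B(\lambda)+N^{-1}\sum_kh_k^2\xi_k^2-2N^{-1/2}\sum_kh_k(1-h_k)\theta_k\xi_k,\\
2Q(\tm_\lambda)&=A_n'+B(\lambda)+N^{-1}\sum_k(h_k^2-2h_k)\xi_k^2+2N^{-1/2}\sum_k(1-h_k)^2\theta_k\xi_k .
\end{align*}
By Lemma~\ref{Lem:path} and \eqref{eq:dim}, replacing $\xi_k^2$ with $v_k$ and dropping the last sum in each line causes an error $\Op(\log n)\{R(\lambda)/N\}^{1/2}=\op(R(\lambda)+\Delta_n)$, uniformly in $\lambda$. Thus \eqref{eq:loss} and \eqref{eq:fit} hold for $\tm_\lambda$ and $L_n(\mu_0)+Q$ in place of $\hm_\lambda$ and $L_n$.

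Now let $\lambda$ be consistent and put $g=\hm_\lambda-\tm_\lambda$. By Lemma~\ref{Lem:loc}, both fits approach $\mu_0$ uniformly. The minimizing property of $\hm_\lambda$, \eqref{eq:sq} and Lemma~\ref{Lem:quad} give
\begin{align*}
\|g\|_\lambda^2\leq\op(1)\big(\|\hm_\lambda-\mu_0\|_*^2+\|\tm_\lambda-\mu_0\|_*^2+\Delta_n\big).
\end{align*}
Since $\|\tm_\lambda-\mu_0\|_*^2=\Op(R(\lambda)+\Delta_n)$, it follows that
\begin{align}
\label{eq:lin}
\|\hm_\lambda-\tm_\lambda\|_\lambda^2=\op(R(\lambda)+\Delta_n),
\end{align}
which proves \eqref{eq:loss}. With $g_k=\langle g,e_k\rangle_*$ we have $\|g\|_\lambda^2=\sum_kg_k^2/h_k$, so that
\begin{align*}
|Q(\hm_\lambda)-Q(\tm_\lambda)|&=\Big|\tfrac12\|g\|_*^2-\sum_k(1-h_k)y_kg_k\Big|\\
&\leq\tfrac12\|g\|_\lambda^2+\|g\|_\lambda\Big\{B(\lambda)^{1/2}+\Big(N^{-1}\sum_kh_k\xi_k^2\Big)^{1/2}\Big\}=\op(R(\lambda)+\Delta_n).
\end{align*}
Another application of Lemma~\ref{Lem:quad} proves \eqref{eq:fit}.

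For Part 3, note that $H_\lambda\mu_0$ minimizes $\|\mu_0-f\|_*^2+\lambda\|f^{(r)}\|^2$ over $S$. Lemma~\ref{Lem:spl} therefore gives $\|\mu_0-H_\lambda\mu_0\|_*^2\leq Ck_\lambda^{-2s}$. The same argument shows that the contractions $I-H_\lambda$ tend to zero on smooth functions, and hence on all of $\mathcal{L}^2([0,1])$. By dominated convergence, $n\E\|(I-H_\lambda)Z_n\|_*^2=\E\|(I-H_\lambda)Z_1\|_*^2\to0$.
\end{proof}

\subsection{Main Results}

We begin with the mechanism behind inconsistency. The numerator of \eqref{eq:gcv} scores the residuals with $\chi$, whereas the fit uses $\rho$. The dangers of such a mismatch are well known in forecast evaluation \citep{Gneiting:2011}. Here, however, the criterion can move the fit only along the regularization path, so the question is whether this path lowers the expected score. Define
\begin{align*}
X(t,u)=\E\chi(\epsilon(t)+u), \qquad \beta(t)=\partial_uX(t,0)/\delta(t).
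\end{align*}

\begin{prop}
\label{prop:2}
Assume \ref{A1}--\ref{A4}, with a fixed $\mu_0\in\Sob^r$, uniformly bounded $U_i$ and nondegenerate Gaussian $\zeta_{ij}$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\beta\in\Sob^r$ and $\langle\mu_0^{(r)},\beta^{(r)}\rangle<0$, or
\item $\beta=0$, $\sup_t\partial_u^2X(t,0)<0$ and $\mu_0^{(r)}\neq0$.
\end{enumerate}
Then there is a $c>0$ such that $\hl\geq c$ and $\|\hm_{\hl}-\mu_0\|\geq c$ w.h.p.
\end{prop}

\begin{proof}
Gaussian smoothing makes $X(t,u)$ and $\E\psi(\epsilon(t)+u)$ smooth in $u$, with each derivative bounded over $t\in[0,1]$ and $|u|\leq1$. On this range we also have $\partial_u\E\psi(\epsilon(t)+u)\geq c$. For a large constant $A$ let
\begin{align*}
\mathcal{F}=\{f\in\Sob^r:\|f-\mu_0\|_\infty\leq1,\ \|f^{(r)}\|\leq A\}.
\end{align*}
Put $\mathcal{E}(f)=\E[L_n(f)-L_n(\mu_0)]$ and $\mathcal{X}(f)=\E\chi(Y_{11}-f(T_{11}))$. The functional $J_\lambda(f)=\mathcal{E}(f)+\lambda\|f^{(r)}\|^2/2$ is continuous and strongly convex on $\mathcal{F}$ for the $\Sob^r$ norm. Let $\mu_\lambda$ be its minimizer there and let $g_\lambda=\mu_\lambda-\mu_0$.

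\textit{The population path.} Comparison with $\mu_0$ gives
\begin{align}
\label{eq:pop}
c\|g_\lambda\|^2\leq\mathcal{E}(\mu_\lambda)\leq\frac\lambda2\big(\|\mu_0^{(r)}\|^2-\|\mu_\lambda^{(r)}\|^2\big).
\end{align}
As $\lambda\to0$, therefore, $\mu_\lambda\to\mu_0$ in $\mathcal{L}^2$ and weakly in $\Sob^r$. Since $\|\mu_\lambda^{(r)}\|\leq\|\mu_0^{(r)}\|$, the convergence is strong in $\Sob^r$, and \eqref{eq:pop} then yields $\|g_\lambda\|^2=o(\lambda)$. For small $\lambda$, $\mu_\lambda$ is interior to $\mathcal{F}$, so for every $f\in\Sob^r$
\begin{align}
\label{eq:euler}
\langle g_\lambda,f\rangle_*+\lambda\langle\mu_\lambda^{(r)},f^{(r)}\rangle=O(\|g_\lambda\|^2).
\end{align}
Taking $f=\mu_0$ shows that $g_\lambda\neq0$. In case (a), taking $f=\beta$ gives
\begin{align*}
\mathcal{X}(\mu_\lambda)-\mathcal{X}(\mu_0)=-\langle g_\lambda,\beta\rangle_*+O(\|g_\lambda\|^2)=\lambda\langle\mu_0^{(r)},\beta^{(r)}\rangle+o(\lambda).
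\end{align*}
In case (b), the left side is at most $(-c+C\|g_\lambda\|_\infty)\|g_\lambda\|^2$. In both cases it is negative for all small $\lambda>0$.

\textit{The sample path.} Fix a small $\lambda>0$. By Lemma~\ref{Lem:loc} with $s=r$, $\hm_\lambda\in\mathcal{F}$ w.h.p., provided that $A$ was chosen large enough. The set $\mathcal{F}$ is totally bounded in the sup-norm, and $L_n$ is Lipschitz on it with the constant in \eqref{eq:lip}. Hence $L_n(f)-L_n(\mu_0)\to\mathcal{E}(f)$ in probability, uniformly on $\mathcal{F}$. As $\mu_\lambda$ is a $\Sob^r$-limit of elements of $S$, we obtain $J_\lambda(\hm_\lambda)\leq J_\lambda(\mu_\lambda)+\op(1)$. Thus $\hm_\lambda\to\mu_\lambda$ in $\Sob^r$, and hence uniformly, in probability.

\textit{The selected value.} Fix a small $\lambda_0$ and let $3\eta=\mathcal{X}(\mu_0)-\mathcal{X}(\mu_{\lambda_0})>0$. The function $\chi$ is nonnegative, continuous almost everywhere and of at most quadratic growth. Bracket it between $\inf_{|y|\leq a}\chi(\cdot+y)$ and $\sup_{|y|\leq a}\chi(\cdot+y)$ for small $a$. The law of large numbers, dominated convergence and $\tau(\lambda_0)/N\to0$ then show that $\GCV(\lambda_0)\leq\mathcal{X}(\mu_0)-2\eta$ w.h.p. The same brackets and Lemma~\ref{Lem:loc} show that, for a sufficiently small $\lambda_1>0$, w.h.p.\ $\GCV(\lambda)\geq\mathcal{X}(\mu_0)-\eta$ for all $\lambda\leq\lambda_1$. Hence $\hl>\lambda_1$ w.h.p. The roughness of a penalized fit is nonincreasing in $\lambda$, so w.h.p.
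\begin{align*}
\|\hm_{\hl}^{(r)}\|\leq\|\hm_{\lambda_1}^{(r)}\|=\|\mu_{\lambda_1}^{(r)}\|+\op(1).
\end{align*}
By \eqref{eq:pop} we may pick $A'$ strictly between $\|\mu_{\lambda_1}^{(r)}\|$ and $\|\mu_0^{(r)}\|$. The set $\{f\in\Sob^r:\|f^{(r)}\|\leq A'\}$ is closed in $\mathcal{L}^2$, excludes $\mu_0$ and contains $\hm_{\hl}$ w.h.p.
\end{proof}

Call $\rho$ a \textit{power loss} if, for some $c_+,c_->0$ and $\alpha\in[1,2]$,
\begin{align*}
\rho(x)=c_+\max(x,0)^\alpha+c_-\max(-x,0)^\alpha .
\end{align*}
The case $\alpha=1$ gives the absolute and quantile losses, and $\alpha=2$ gives the square and expectile losses. Write $\bar\rho=\E\rho(\epsilon_{11})$. Truncation and Chebyshev's inequality show that $L_n(\mu_0)\to\bar\rho$ in probability, whether or not $\bar\rho$ is finite.

\begin{theorem}
\label{Thm:1}
Let $\rho$ satisfy \ref{A1}.
\begin{enumerate}[label=\arabic*.]
\item If $\rho$ is a power loss, then $\|\hm_{\hl}-\mu_0\|=\op(1)$ whenever \ref{A2}--\ref{A4} hold and $\bar\rho<\infty$.
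\item Otherwise, there is a model satisfying \ref{A2} and \ref{A3}, with uniform design, standard Gaussian noise, a fixed $\mu_0\in\mathcal{C}^\infty$ and $U_i$ supported on two $\mathcal{C}^\infty$ functions, in which $\|\hm_{\hl}-\mu_0\|\geq c>0$ w.h.p. This holds for every sequence $m_n$ and every $K$ allowed by \ref{A4}.
\end{enumerate}
\end{theorem}

\begin{proof}
For a power loss, $\chi=\alpha\rho$. Comparing $\hl$ with $\lambda=1/n$ gives
\begin{align*}
L_n(\hm_{\hl})\leq\{1+O(K/N)\}L_n(\hm_{1/n})+1/N=L_n(\mu_0)+\op(1),
\end{align*}
and Proposition~\ref{prop:1} proves Part 1.

For Part 2 let $\zeta_{11}\sim N(0,1)$ and $\bar\chi(x)=\E\chi(x+\zeta_{11})$. The function $\bar\psi$ is smooth, has positive derivative, and maps $\mathbb{R}$ onto an open interval containing zero. Take $u_-<0<u_+$ in this interval and let $V$ be the random variable with mean zero and values $u_-$, $u_+$. Take a smooth $w:[0,1]\to[0,1]$ that vanishes near $0$ and has $w(1)=1$, and set
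\begin{align*}
U_1(t)=\bar\psi^{-1}(w(t)V).
\end{align*}
Then $\E\psi(\epsilon(t))=w(t)\E V=0$ and \ref{A3} holds. Moreover, $\beta(t)=\E\bar\chi'(U_1(t))/\E\bar\psi'(U_1(t))$ is smooth, and near $t=0$ it equals a constant $\beta_0$ that does not depend on $u_\pm$. If $\beta(1)\neq\beta_0$ for some choice of $u_\pm$, then $\beta$ is not a polynomial, and Proposition~\ref{prop:2}(a) applies with $\mu_0=-\beta$.

Suppose instead that $\beta(1)=\beta_0$ for all $u_\pm$, and let $\Phi=(\bar\chi'-\beta_0\bar\psi')\circ\bar\psi^{-1}$. Then $\E\Phi(V)=0$, that is, $\Phi(u_+)/u_+=\Phi(u_-)/u_-$, for all $u_\pm$. Hence $\Phi(u)=\alpha u$ for a constant $\alpha$. Gaussian convolution is injective on tempered distributions, so
\begin{align*}
\{(x-\beta_0)\psi(x)\}'=\alpha\psi(x)
\end{align*}
in the sense of distributions. On each side of $\beta_0$, this linear equation forces $\psi$ to be a constant multiple of $|x-\beta_0|^{\alpha-1}$. As $\psi(x)$ has the sign of $x$ for $x\neq0$, we must have $\beta_0=0$. Monotonicity of $\psi$ gives $\alpha\geq1$, and its bounded increments give $\alpha\leq2$. Thus $\rho$ is a power loss, contrary to the hypothesis.
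\end{proof}

For power losses the numerator of \eqref{eq:gcv} is the right one, and the rate depends on the denominator. Our analysis of $\tau(\lambda)$ for the quantile losses uses one more assumption, which holds for Gaussian noise and for all $t$-distributions.
\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\setcounter{enumi}{4}
\item \label{A5} $\zeta_{11}$ has an absolutely continuous density $\pi$ with $\int(\pi')^2/\pi<\infty$.
\end{enumerate}
For $a>0$ put
\begin{align*}
\nu_n(a)=\bigg\{\frac{a(\log n)^{1/(2r)}}{N}\bigg\}^{2s/(2s+1)}.
\end{align*}

\begin{theorem}
\label{Thm:2}
Assume \ref{A1}--\ref{A4} and let $\rho$ be a power loss. In Parts 2 and 3, assume also that $\alpha=1$ and that \ref{A5} holds.
\begin{enumerate}[label=\arabic*.]
\item If $4\bar\rho<\int_0^1v/\delta$ and $\Delta_n=o(K/N)$, then $\|\hm_{\hl}-\mu_0\|^2\geq cK/N$ w.h.p.
\item If $\int_0^1v/\delta<4\bar\rho<\infty$, then $\|\hm_{\hl}-\mu_0\|^2=\Op\big(n^{-1}+K^{-2s}+\nu_n(1)\big)$.
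\item Let $a_n$ be deterministic, bounded away from zero, and such that $N^{-1}\sum_{i,j}\rho(\epsilon_{ij})\geq a_n$ w.h.p. Suppose that $\nu_n(a_n)\leq n^{-\kappa}$ and $n^{-1}+K^{-2s}\log n=o(\nu_n(a_n))$. Then there is a sequence of functions $\mu_0$, bounded in $\Sob^s$, for which $\|\hm_{\hl}-\mu_0\|^2\geq c\,\nu_n(a_n)$ w.h.p.
\end{enumerate}
\end{theorem}

A small constant is always a valid choice of $a_n$. Part 3 therefore shows that the logarithm in Part 2 is sharp for \textit{every} admissible error distribution.

\begin{proof}
Suppose first that $\bar\rho<\infty$. Then $\hl$ is consistent by Theorem~\ref{Thm:1}, and Proposition~\ref{prop:1} gives, for every consistent sequence,
\begin{align}
\label{eq:gcvexp}
\frac{\GCV(\lambda)}{\alpha}-A_n=\frac{R(\lambda)}{2}+\frac{\{2\bar\rho+\op(1)\}\tau(\lambda)-D(\lambda)}{N}+\op(R(\lambda)+\Delta_n).
\end{align}

\textit{Part 1.} At $\lambda=n^{-1}K^{-2r}$ we have $h_k=1-O(n^{-1})$ uniformly in $k$, and $B(\lambda)=\Op(\Delta_n)$. By Part 4 of Lemma~\ref{Lem:spl}, the right side of \eqref{eq:gcvexp} is then at most
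\begin{align*}
\Big\{2\bar\rho-\frac12\int_0^1\frac{v}{\delta}+\op(1)\Big\}\frac KN ,
\end{align*}
and the limit of the braces is negative. At $\hl$ the right side is at least $-CR(\hl)-\op(K/N)$ w.h.p., because $D/N\leq CR$ by \eqref{eq:dim}. Hence $R(\hl)\geq cK/N$ w.h.p. The claim follows from \eqref{eq:loss} and $\|Z_n\|^2=\op(K/N)$.

\textit{Part 2.} Write $\nu=\nu_n(1)$. At $\lambda=\nu^{r/s}$, the right side of \eqref{eq:gcvexp} is $\Op(\Delta_n+\nu)$, by Proposition~\ref{prop:1} and Part 3 of Lemma~\ref{Lem:trace}. The same upper bound therefore holds at $\hl$. We deduce that $R(\hl)=\Op(\Delta_n+\nu)$. On the event $\hl>n^{-\kappa}$ this is immediate, since there $D(\hl)/N\leq Cn^{\kappa/(2r)}/N\leq C\nu$.

For $\lambda\leq n^{-\kappa}$, Part 1 of Lemma~\ref{Lem:trace} gives $\tau(\lambda)\geq d_1(\lambda):=d(\lambda/(c\log n))\geq d(\lambda)$ w.h.p. We claim that, for some $c'>0$, all large $n$ and all such $\lambda$,
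\begin{align}
\label{eq:minpen}
\sum_k(h_k-h_k^2/2)v_k\leq(2\bar\rho-c')\,d_1(\lambda).
\end{align}
If $\lambda K^{2r}\leq(\log n)^{1/2}$, then $d_1(\lambda)=\{1+o(1)\}K$, while the left side is at most $\frac12\sum_kv_k=\{\frac12\int v/\delta+o(1)\}K$. Otherwise, the left side is at most $C\lambda^{-1/(2r)}$, while $d_1(\lambda)\geq c\lambda^{-1/(2r)}(\log n)^{1/(4r)}$. This proves \eqref{eq:minpen}. Now
\begin{align*}
R(\lambda)/2-D(\lambda)/N=B(\lambda)/2-N^{-1}\sum_k(h_k-h_k^2/2)v_k .
\end{align*}
On the event $\hl\leq n^{-\kappa}$, the right side of \eqref{eq:gcvexp} at $\hl$ is thus at least $cR(\hl)-\op(\Delta_n)$ w.h.p. So $R(\hl)=\Op(\Delta_n+\nu)$. As $N^{-1}\log^3n=o(\nu)$, \eqref{eq:loss} completes the argument.

\textit{Part 3.} Write $\nu=\nu_n(a_n)$ and let $k=\lceil A\nu^{-1/(2s)}\rceil$ for a large constant $A$. The constants $c$ and $C$ below do not depend on $A$. The hypotheses imply that $\Delta_n=o(k^{-2s})$ and $k(\log n)^{1/(2r)}=o(K)$. Take
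\begin{align*}
\mu_0=k^{-s}e_k .
\end{align*}
Since $\|e_k^{(r)}\|\leq Ck^r$, Sobolev interpolation shows that $\mu_0$ is bounded in $\Sob^s$ and that $\|\mu_0\|_\infty\to0$. For all $\lambda$ we have $L_n(\hm_\lambda)\leq L_n(0)=L_n(\mu_0)+\op(1)$, so every sequence is consistent.

By Part 2 of Lemma~\ref{Lem:trace}, there is a random $\lambda'\geq1$ with $\tau(\lambda')\leq2r+1$. Comparing $\hl$ with $\lambda'$ gives
\begin{align*}
L_n(\hm_{\hl})\{1+2\tau(\hl)/N\}\leq L_n(\hm_{\lambda'})(1+C/N)+1/N .
\end{align*}
Both values of $L_n$ equal $L_n(\mu_0)+\op(1)$, and $R(\lambda')\leq\|\bar\mu_n\|_*^2+C/N\leq2k^{-2s}$ w.h.p. By \eqref{eq:fit}, w.h.p.,
\begin{align}
\label{eq:budget}
L_n(\mu_0)\{\tau(\hl)-C\}/N\leq L_n(\hm_{\lambda'})-L_n(\hm_{\hl})\leq C\{k^{-2s}+R(\hl)\}.
\end{align}
Consider the event $R(\hl)\leq k^{-2s}/5$. We have $R(\hl)\geq\{1-h_k(\hl)\}^2\theta_k^2$ and $\theta_k=k^{-s}\{1+\op(1)\}$. Outside a set of vanishing probability, this event therefore implies that $\hl\leq1/\gamma_k\leq Ck^{-2r}\leq n^{-\kappa}$, and then $\tau(\hl)\geq ck(\log n)^{1/(2r)}$ by Lemma~\ref{Lem:trace}. Substitution in \eqref{eq:budget} yields $a_nk(\log n)^{1/(2r)}/N\leq Ck^{-2s}$, and hence $A^{2s+1}\leq C$. This is false for large $A$. So $R(\hl)>k^{-2s}/5$ w.h.p., and the claim follows from \eqref{eq:loss}.
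\end{proof}

Part 1 is an instance of the minimal penalty phenomenon, known for least squares from \citet{BM:2007} and \citet{AB:2009}. The logarithm in Parts 2 and 3 has a different source. The weight $1/|x|$ is not integrable at zero, and so reweighting overstates the degrees of freedom by a factor $(\log n)^{1/(2r)}$. The factor $a_n$ appears because GCV multiplies the trace by the average loss, which is not a robust statistic. The sandwich criterion has none of these defects.

\begin{theorem}
\label{Thm:3}
Under \ref{A1}--\ref{A4},
\begin{align}
\label{eq:oracle}
\|\hm_{\check\lambda}-\bar\mu_n\|_*^2\leq\{1+\op(1)\}\inf_{\lambda>0}\|\hm_\lambda-\bar\mu_n\|_*^2+\op(\Delta_n).
\end{align}
Moreover, the following statements hold.
\begin{enumerate}[label=\arabic*.]
\item $\|\hm_{\check\lambda}-\mu_0\|^2=\Op\big(n^{-1}+(nm)^{-2s/(2s+1)}+K^{-2s}\big)$.
\item If $\Delta_n=\op(\inf_\lambda\|\hm_\lambda-\mu_0\|_*^2)$, then $\|\hm_{\check\lambda}-\mu_0\|_*/\inf_\lambda\|\hm_\lambda-\mu_0\|_*\to1$ in probability.
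\item If $\min(m,K)/n^{1/(2s)}\to\infty$, then $\|\hm_{\check\lambda}-\bar\mu_n\|=\op(n^{-1/2})$. Consequently, $n^{1/2}(\hm_{\check\lambda}-\mu_0)$ converges weakly in $\mathcal{L}^2([0,1])$ to a centred Gaussian process with covariance function
\begin{align*}
(t,t')\mapsto\frac{\E[\bar\psi(U_1(t))\bar\psi(U_1(t'))]}{\delta(t)\delta(t')}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We identify matrices with quadratic forms on $S$. By Lemma~\ref{Lem:loc}, $\max_{i,j}|\he_{ij}^{\,0}-\epsilon_{ij}|\leq b^2$ w.h.p. As $\psi$ is monotone, the weights of $\widehat{\mathbf{A}}$ then lie between $w_-(\epsilon_{ij})$ and $w_+(\epsilon_{ij})$, where
\begin{align*}
w_\pm(x)=\{\psi(x+b\pm b^2)-\psi(x-b\mp b^2)\}/(2b).
\end{align*}
These functions are bounded by $C\log n$, and $\E w_\pm(\epsilon(t))\to\delta(t)$ uniformly by \ref{A3}. Lemma~\ref{Lem:gram} gives $\widehat{\mathbf{A}}(f)=\{1+\op(1)\}\|f\|_*^2$, uniformly in $f\in S$. On the same event,
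\begin{align*}
|\psi(\he_{ij}^{\,0})-\psi(\epsilon_{ij})|^2\leq M_1\{\psi(\epsilon_{ij}+b)-\psi(\epsilon_{ij}-b)\},
\end{align*}
and the right side is bounded, with mean $O(b)$ given $T_{ij}$. Apply Lemma~\ref{Lem:gram} to this weight and to $\psi^2$. The triangle inequality gives $\widehat{\mathbf{V}}(f)=\{1+\op(1)\}\int f^2vq$, uniformly in $f\in S$. Hence the trace in \eqref{eq:sc} equals $\{1+\op(1)\}D(\lambda)$, uniformly in $\lambda$.

Since $D(\lambda)\leq CK=o(N)$, comparison with $\lambda=1/n$ shows that $\check\lambda$ is consistent. By \eqref{eq:loss} and \eqref{eq:fit}, every consistent sequence satisfies
\begin{align*}
\SC(\lambda)-A_n=\{\tfrac12+\op(1)\}\|\hm_\lambda-\bar\mu_n\|_*^2+\op(\Delta_n).
\end{align*}
A sequence attaining the infimum in \eqref{eq:oracle} to within $1/N$ is also consistent. Comparing it with $\check\lambda$ proves \eqref{eq:oracle}.

Taking $\lambda=N^{-2r/(2s+1)}$ in Proposition~\ref{prop:1} bounds the right side of \eqref{eq:oracle} by $\Op(N^{-2s/(2s+1)}+K^{-2s})+\op(n^{-1})$. This gives Part 1 and the first claim of Part 3. The second claim is the Hilbert space central limit theorem for $n^{1/2}Z_n$. Part 2 follows from \eqref{eq:oracle}, the triangle inequality and $\|Z_n\|_*^2=\Op(\Delta_n)$.
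\end{proof}

The criterion does not involve $s$. With enough knots, Part 1 thus gives adaptation to the minimax rate, with no logarithmic factor on either side of the sparse-to-dense transition. Equation \eqref{eq:oracle} also explains why no within-curve covariance is needed: the criterion aims at $\bar\mu_n$, which is already within $\Op(n^{-1/2})$ of $\mu_0$.

\section{Consequences for Common Loss Functions}
\label{sec:4}

\textit{The Huber loss.} Let $\psi(x)=\max(-k,\min(x,k))$ for a fixed $k>0$. This is not a power loss, so Part 2 of Theorem~\ref{Thm:1} applies. For the errors constructed there, Proposition~\ref{prop:2}(a) gives inconsistency for an open half-space of functions $\mu_0\in\Sob^r$.

Symmetry does not prevent the failure. Let $U_i$ be a random intercept equal to $\pm k$ with equal probabilities and let $\zeta_{ij}\sim N(0,\sigma^2)$ with $0<\sigma\leq k/3$. Then $\mu_0$ is also the mean and the median function, and $\beta=0$. The slope of $\chi$ drops by $k$ at $\pm k$. With $\pi_t$ denoting the density of $\epsilon(t)$, we get
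\begin{align*}
\partial_u^2X(t,0)=2\PP(|\epsilon(t)|<k)-2k\pi_t(k)\leq1-\frac{k}{\sigma\sqrt{2\pi}}<0 .
\end{align*}
By Proposition~\ref{prop:2}(b), weighted GCV is inconsistent for every $\mu_0\in\Sob^r$ that is not a polynomial of degree below $r$.

\textit{The absolute loss.} This is the estimator PenLAD of \citet{Kal:2025}. Under \ref{A5}, $v=1$ and $\delta(t)=2\pi_t(0)$, so the threshold in Theorem~\ref{Thm:2} compares $8\E|\epsilon_{11}|$ with $\int_0^1\pi_t(0)^{-1}\dd t$. Suppose that the former is larger and finite, that $s=r\geq2$, and that $K\geq(n\log n)^{1/(2r)}$. Weighted GCV then attains the parametric rate uniformly over Sobolev balls if and only if
\begin{align*}
\liminf_{n\to\infty}\frac{m}{(n\log n)^{1/(2r)}}>0 .
\end{align*}
For the sandwich criterion, $m$ of order $n^{1/(2r)}$ suffices.

Heavy tails cost more. Let the $U_i$ be bounded, let $m$ be fixed and keep $s$ and $K$ as above. For Cauchy noise we may take $a_n=c\log n$, and the lower bound becomes $N^{-2r/(2r+1)}\log n$. For $t$-distributed noise with $\vartheta\in(1/2,1)$ degrees of freedom, the largest error alone justifies $a_n=N^{1/\vartheta-1}/\log N$. After decreasing $\kappa$ if necessary, the lower bound is $N^{-(2-1/\vartheta)2r/(2r+1)}$ up to logarithms. Its exponent tends to zero as $\vartheta\downarrow1/2$. In all these models the sandwich criterion retains the rate $N^{-2r/(2r+1)}$.

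\textit{General power losses.} Let $\zeta_{ij}\sim N(0,1)$ and $\bar\psi(x_0)=0$. Put $U_1(t)=x_0\sigma(t)+\{\sigma(t)^2-1\}^{1/2}V$, where $V\sim N(0,1)$ and $\sigma\geq2$ is smooth. By homogeneity, \ref{A3} holds, $\bar\rho=c_1\int\sigma^\alpha q$ and $\int v/\delta=c_2\int\sigma^\alpha$, with $c_1,c_2>0$ depending only on $\rho$. Taking $\sigma$ large on an interval where $q$ is small makes $4\bar\rho<\int v/\delta$. For fixed $m$ and $K\asymp n^{2/5}$, Theorem~\ref{Thm:2} then gives a squared error of at least $cn^{-3/5}$. Together with Theorem~\ref{Thm:1}, this shows that \textit{there is no loss satisfying \ref{A1} for which weighted GCV is rate optimal in all models satisfying \ref{A2}--\ref{A4}}.

\section{Conclusion}
\label{sec:5}

The optimal rates of penalized spline M-estimators do not carry over to weighted GCV. Its numerator can cause inconsistency unless the loss is a power loss. For the quantile losses, its denominator miscounts the degrees of freedom and makes the amount of smoothing sensitive to outliers. Replacing it with \eqref{eq:sc}, at the cost of one pilot fit, restores the optimal rates and yields a Gaussian limit for dense data.

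Our results are asymptotic, and we have not measured the size of these effects in finite samples. We have assumed equal numbers of observations per curve, equidistant knots and a loss with fixed scale. Theorem~\ref{Thm:1} does not exclude good behaviour of the Huber loss under narrower assumptions, such as symmetric unimodal errors. Finally, the independence of the sampling points is essential to the proof of Theorem~\ref{Thm:3}, and a common grid would need a separate analysis.

\section{Appendix: Technical Lemmas}

Assumptions \ref{A1}--\ref{A4} are in force throughout, and $\Psi_n$, $Q$, $F_\lambda$, $\tm_\lambda$, $\xi_k$ and $\theta_k$ are as in the proof of Proposition~\ref{prop:1}. We use the elementary bound
\begin{align}
\label{eq:cell}
|I|\sup_Ig^2\leq2\int_Ig^2+2|I|^2\int_I(g')^2
\end{align}
for an interval $I$. For an integer $l\geq1$, let $S_l^0$ consist of the $f\in S$ whose derivatives of orders $0,\ldots,r-1$ vanish at $0,1/l,\ldots,(l-1)/l$. Its codimension is at most $rl$, and Taylor's formula gives
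\begin{align}
\label{eq:taylor}
\|f\|_\infty^2\leq l^{1-2r}\|f^{(r)}\|^2, \qquad \|f\|^2\leq l^{-2r}\|f^{(r)}\|^2, \qquad f\in S_l^0 .
\end{align}
The first lemma collects spline facts. Its first three parts are standard.

\begin{lemma}
\label{Lem:spl}
The following statements hold.
\begin{enumerate}[label=\arabic*.]
\item $\gamma_k=0$ for $k\leq r$ and $\gamma_k\asymp k^{2r}$ for $r<k\leq K+p$.
\item $\|f\|_\infty^2\leq Ck_\lambda\|f\|_\lambda^2$ for $f\in S$ and $0<\lambda\leq1$. In particular, $\sup_t\sum_ke_k(t)^2\leq CK$.
\item For $1\leq k\leq K$ there is an $f_k\in S$ such that
\begin{align*}
\|f_k-\mu_0\|+k^{-1/2}\|f_k-\mu_0\|_\infty+k^{-1}\|f_k'-\mu_0'\|+k^{-r}\|f_k^{(r)}\|\leq Ck^{-s}.
\end{align*}
\item $K^{-1}\sum_kv_k\to\int_0^1v/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\leq K+1$, select knots that divide $[0,1]$ into $l$ intervals whose lengths differ by a factor of at most two. The splines with these knots form a subspace $S^{[l]}\subset S$ of dimension $l+p-1$. Markov's inequality for polynomials gives $\|f^{(j)}\|\leq Cl^j\|f\|$ on $S^{[l]}$, for $j\leq r$. This bound, \eqref{eq:taylor} and the Courant--Fischer theorem prove Part 1.

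Markov's inequality and Sobolev interpolation give $\|f'\|\leq Ck_\lambda\|f\|_\lambda$ on $S$. Part 2 follows from \eqref{eq:cell} with $|I|=1/k_\lambda$, and its last assertion by letting $\lambda\to0$.

For Part 3, apply to $\mu_0$ a local quasi-interpolant onto $S^{[k]}$ \citep[Section 6.4]{Schumaker:2007}. This operator reproduces polynomials of degree below $p$ and is locally bounded. Subtracting a local Taylor polynomial of degree $s-1$ and using Markov's inequality gives the three $\mathcal{L}^2$ bounds. The uniform bound follows from \eqref{eq:cell}.

Finally, $\sum_kv_k$ is the trace of the form $\int f^2vq$ relative to $\langle\cdot,\cdot\rangle_*$. Fix a partition of $[0,1]$ into intervals $I$. The splines supported in different intervals form mutually orthogonal subspaces of dimensions $K|I|+O(1)$, whose sum has bounded codimension. On the subspace belonging to $I$, the Rayleigh quotient lies between $\inf_Iv/\delta$ and $\sup_Iv/\delta$. Refining the partition proves Part 4.
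\end{proof}

\begin{lemma}
\label{Lem:gram}
If $\sup_t\E w(\epsilon(t))^2\leq A^2$, then
\begin{align*}
\E\sup_{f\in S,\,\|f\|_*=1}\Big|\frac1N\sum_{i,j}w(\epsilon_{ij})f(T_{ij})^2-\int_0^1\E[w(\epsilon(t))]f(t)^2q(t)\dd t\Big|\leq\frac{CAK}{n^{1/2}} .
\end{align*}
\end{lemma}

\begin{proof}
Embed $S$ in the space of piecewise polynomials, with the orthonormal Legendre basis on each knot interval. The centred form has a block diagonal matrix with $O(K)$ nonzero entries. Each entry is an average of $n$ independent within-curve averages, so by Jensen's inequality its variance is at most $CA^2K/n$. Now bound the operator norm by the Frobenius norm.
\end{proof}

\begin{lemma}
\label{Lem:quad}
There are a nondecreasing function $\omega$ with $\omega(0+)=0$ and numbers $\omega_n\to0$ such that, w.h.p., all $f\in S$ with $\|f-\mu_0\|_\infty\leq1$ satisfy
\begin{align*}
|L_n(f)-L_n(\mu_0)-Q(f)|\leq\{\omega(\|f-\mu_0\|_\infty)+\omega_n\}\big(\|f-\mu_0\|_*^2+n^{-1}+K^{-2s}\big).
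\end{align*}
\end{lemma}

\begin{proof}
Let $g=f-\mu_0$ and $\varrho(x,u)=\int_0^u\{\psi(x)-\psi(x-y)\}\dd y$, so that
\begin{align*}
L_n(f)-L_n(\mu_0)+\Psi_n(g)=\frac1N\sum_{i,j}\varrho(\epsilon_{ij},g(T_{ij})).
\end{align*}
For $|u|\leq1$, $\varrho$ is $M_1$-Lipschitz in $u$ and $0\leq\varrho\leq M_1|u|$. By \ref{A3}, $\E\varrho(\epsilon(t),u)=\delta(t)u^2/2+o(u^2)$ uniformly in $t$. This accounts for $\omega$, and it remains to bound the centred sum.

Fix a knot interval $I$ and the polynomial $f|_I$, and put $u_I=\sup_I|g|$. The $n$ independent variables $m^{-1}\sum_j1\{T_{ij}\in I\}\varrho(\epsilon_{ij},g(T_{ij}))$ lie in $[0,M_1u_I]$ and have mean at most $Cu_I^2/K$. Their variance is therefore at most $Cu_I^3/K$. For any fixed $A$, Bernstein's inequality bounds their centred average, with probability at least $1-n^{-A}$, by
\begin{align*}
C\Big(\frac{u_I^3\log n}{Kn}\Big)^{1/2}+C\frac{u_I\log n}{n}\leq\frac CK\Big(\frac{K\log n}{n^{1/2}}\Big)^{1/2}(u_I^2+n^{-1}).
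\end{align*}
The polynomials with $u_I\leq1$ have an $n^{-3}$-net in the sup-norm on $I$ with $O(n^{3p})$ elements. A union bound and the Lipschitz property make the last bound hold w.h.p.\ for all $I$ and all such polynomials.

Now sum over $I$. Markov's inequality and Lemma~\ref{Lem:spl} give $\|g'\|\leq CK\|f-f_K\|+CK^{1-s}$. By \eqref{eq:cell}, $K^{-1}\sum_Iu_I^2\leq C(\|g\|^2+K^{-2s})$. Since $Kn^{-1/2}\log n\to0$, the proof is complete.
\end{proof}

\begin{lemma}
\label{Lem:loc}
There are constants $\lambda_*\in(0,1)$ and $C$ with the following properties, where $f_\lambda^\circ$ stands for either $\hm_\lambda$ or $\tm_\lambda$.
\begin{enumerate}[label=\arabic*.]
\item W.h.p., $\|f_\lambda^\circ-\mu_0\|_\infty\leq C(\lambda^{1/(4r)}+n^{-\kappa/3})$ for all $\lambda\leq\lambda_*$. For each fixed $\lambda\leq\lambda_*$, w.h.p.\ $\|(f_\lambda^\circ)^{(r)}\|\leq C\lambda^{-(r-s)/(2r)}$.
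\item If a sequence $\lambda$ is consistent, or satisfies $L_n(\hm_\lambda)\leq L_n(\mu_0)+\op(1)$, then $\|f_\lambda^\circ-\mu_0\|_\infty=\op(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_\lambda^2=\sum_kh_k\Psi_n(e_k)^2$. Conditioning on $\mathcal{U}$ shows that $\E\Gamma_\lambda^2\leq C\{n^{-1}+d(\lambda)/N\}$. By monotonicity, $\sup_\lambda\Gamma_\lambda^2\leq Kn^{-1}\log n$ w.h.p. For $\lambda\leq1$, $k=k_\lambda$ and $g\in S$, Lemma~\ref{Lem:spl} and the Schwarz inequality give
\begin{align}
\label{eq:basic}
F_\lambda(f_k+g)-F_\lambda(f_k)\geq\tfrac12\|g\|_\lambda^2-(Ck^{-s}+\Gamma_\lambda)\|g\|_\lambda .
\end{align}
Put $x=k^{-s}+(Kn^{-1}\log n)^{1/2}$. For a large constant $A$, the right side is at least $A^2x^2/4$ on the sphere $\|g\|_\lambda=Ax$. On and inside this sphere,
\begin{align*}
\|f_k+g-\mu_0\|_\infty\leq CAk^{1/2}x\leq CA(\lambda^{1/(4r)}+n^{-\kappa/3}).
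\end{align*}
If $\lambda_*$ is small, Lemma~\ref{Lem:quad} shows that replacing $Q$ with $L_n$ changes the left side of \eqref{eq:basic} by at most $A^2x^2/8$, w.h.p.\ for all $\lambda\leq\lambda_*$. By convexity, as in Lemma~2 of \citet{Kal:2025}, $\|f_\lambda^\circ-f_k\|_\lambda\leq Ax$. Both claims of Part 1 follow.

In view of Part 1, it suffices to prove Part 2 on the event $\lambda>\lambda_1$, for an arbitrary fixed $\lambda_1\leq\lambda_*$. There, w.h.p., both fits have $r$th derivatives of bounded norm, because roughness is nonincreasing in $\lambda$. As $f_K$ is bounded in $\Sob^1$, each of
\begin{align*}
g=\hm_\lambda-f_K \qquad\text{and}\qquad g=\tm_\lambda-\hm_\lambda
\end{align*}
satisfies $\|g'\|\leq C_1(1+\|g\|_*)$, with $C_1$ depending on $\lambda_1$. For $\eta\in(0,1)$ let $t=\min(1,\eta/\|g\|_*)$. Then
\begin{align*}
\|tg\|_\infty^2\leq\|tg\|^2+2\|tg\|\|tg'\|\leq C_2\|tg\|_*\leq C_2\eta .
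\end{align*}
Choose $\eta$ so small that $2(C_2\eta)^{1/2}\leq1$ and $\omega(2(C_2\eta)^{1/2})<1/8$. It is enough to show that $\|tg\|_*=\op(1)$, for then $t=1$ w.h.p.\ and $\|g\|_\infty=\op(1)$.

Consider the first $g$. The claim is immediate if $\lambda$ is consistent. Under the other hypothesis, convexity, \eqref{eq:lip} and Lemma~\ref{Lem:quad} give
\begin{align*}
\op(1)\geq L_n(f_K+tg)-L_n(\mu_0)\geq\tfrac38\|tg\|_*^2-\op(1).
\end{align*}
Hence $\|\hm_\lambda-\mu_0\|_\infty=\op(1)$. For the second $g$, compare the objective in \eqref{eq:est} at $\hm_\lambda+tg$ and at $\hm_\lambda$. By \eqref{eq:sq} and Lemma~\ref{Lem:quad},
\[
0\leq-\tfrac12(2t-t^2)\|g\|_\lambda^2+\tfrac18\|tg\|_*^2+\op(1)\leq-\tfrac38\|tg\|_*^2+\op(1). \qedhere
\]
\end{proof}

\begin{lemma}
\label{Lem:path}
For $a\in\{1,2\}$ and uniformly in $\lambda>0$,
\begin{align*}
\sum_kh_k^a(\xi_k^2-v_k)=\Op(\log n)\,d(\lambda)^{1/2}, \qquad \sum_kh_k^{2-a}(1-h_k)^a\theta_k\xi_k=\Op(\log n)\,B(\lambda)^{1/2}.
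\end{align*}
\end{lemma}

\begin{proof}
Let $|\cdot|$ be the Euclidean norm. Suppose that a random vector $\eta$ satisfies $\E(x^\top\eta)^2\leq\Lambda|x|^2$ for all $x$. Let $x_k(\lambda)=c_kh_k^{a_1}(1-h_k)^{a_2}$, with fixed $c_k$ and nonnegative integers satisfying $a_1+a_2\leq2$. We claim that
\begin{align}
\label{eq:arc}
\E\sup_{\lambda>0}\frac{|x(\lambda)^\top\eta|}{|x(\lambda)|}\leq C\Lambda^{1/2}\log n,
\end{align}
with $0/0=0$. The first $r$ coordinates contribute at most $(r\Lambda)^{1/2}$, so we may discard them. For the others, the derivative of $x_k$ with respect to $\log\lambda$ is $\{(a_1+a_2)h_k-a_1\}x_k$. The speed of the unit vector $x/|x|$ is at most the range of these multipliers, and hence at most $2(h_{r+1}-h_{K+p})$. Its path therefore has length at most
\begin{align*}
2\int_0^\infty(h_{r+1}-h_{K+p})\frac{\dd\lambda}{\lambda}=2\log\frac{\gamma_{K+p}}{\gamma_{r+1}}\leq C\log n .
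\end{align*}
Integrating along the path proves \eqref{eq:arc}.

For $f=\sum_kx_ke_k$, conditional independence gives $\E[(x^\top\xi)^2|\,\mathcal{U}]\leq\E[N^{-1}\sum_{i,j}\psi(\epsilon_{ij})^2f(T_{ij})^2|\,\mathcal{U}]$. By Lemma~\ref{Lem:gram}, this is at most $\Lambda|x|^2$ for a $\mathcal{U}$-measurable $\Lambda$ with $\E\Lambda\leq C$. Applying \eqref{eq:arc} conditionally, with $c_k=\theta_k$, proves the second assertion.

For the first, write $\xi=N^{-1/2}\sum_{i,j}z_{ij}$, where $z_{ij}$ is the vector $(\psi(\epsilon_{ij})e_k(T_{ij}))_k$ centred given $\mathcal{U}$. Split $\sum_kx_k\xi_k^2$ into terms involving one observation and terms involving two distinct observations. The first part is an average of $n$ independent within-curve averages. By Jensen's inequality and the fourth moment in \ref{A3}, its variance is at most
\begin{align*}
\frac Cn\int\Big(\sum_k|x_k|e_k^2\Big)^2\leq\frac Cn\int\Big(\sum_kx_k^2e_k^2\Big)\Big(\sum_ke_k^2\Big)\leq\frac{CK}{n}|x|^2 .
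\end{align*}
In the second part, terms belonging to different unordered pairs are uncorrelated. Conditional centring reduces the second moment of each term, and the two sampling points in a pair are independent. The variance of this part is thus at most
\begin{align*}
C\sup_t\E\psi(\epsilon(t))^4\iint\Big(\sum_kx_ke_k(t)e_k(t')\Big)^2\dd t\dd t'\leq C|x|^2 .
\end{align*}
So \eqref{eq:arc} applies to $\eta_k=\xi_k^2-\E\xi_k^2$ with $c_k=1$. Finally, $v_k-\E\xi_k^2=\E\langle Z_1,e_k\rangle_*^2$, and these numbers have a bounded sum by Bessel's inequality.
\end{proof}

The last lemma controls the reweighted trace for the quantile losses. The difficulty in the upper bound is that the fit creates small residuals of its own, and these receive very large weights. We count them by integration by parts \citep{Stein:1981}. For residuals that are exactly zero, the connection with the divergence of the fit is due to \citet{LLZ:2007}.

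\begin{lemma}
\label{Lem:trace}
Let $\rho$ be a power loss with $\alpha=1$ and assume \ref{A5}.
\begin{enumerate}[label=\arabic*.]
\item W.h.p., $\tau(\lambda)\geq d(\lambda/(c\log n))$ for all $\lambda\leq n^{-\kappa}$.
\item Almost surely, $\limsup_{\lambda\to\infty}\tau(\lambda)\leq2r$.
\item For $\nu=\nu_n(1)$ and $\lambda=\nu^{r/s}$, $\tau(\lambda)/N=\Op(\Delta_n+\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $W(x)\asymp1/|x|$. Let $\eta=n^{-\kappa/(5r)}$. By Lemma~\ref{Lem:loc}, w.h.p.\ $W(\he_{ij}(\lambda))\geq c/(|\epsilon_{ij}|+\eta)$ for all $i,j$ and all $\lambda\leq n^{-\kappa}$. Assumption \ref{A3} gives $\inf_t\PP(|\epsilon(t)|\leq u)\geq cu$ for small $u$, so that $\inf_t\E(|\epsilon(t)|+\eta)^{-1}\geq c\log n$. As $K/(\eta n^{1/2})\to0$, Lemma~\ref{Lem:gram} yields $\mathbf{G}_\lambda(f)\geq c\|f\|_*^2\log n$ w.h.p., for all $f\in S$ and all such $\lambda$. Monotonicity of the trace proves Part 1.

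Next, $\tau(\lambda)$ is the trace of the form $\mathbf{G}_\lambda$ relative to the inner product $\mathbf{G}_\lambda+\lambda\boldsymbol{\Omega}$. The orthogonal complement of $S_l^0$ contributes at most $rl$. The contribution of $S_l^0$ is
\begin{align*}
\sum_{i,j}\ \sup_{f\in S_l^0\setminus\{0\}}\frac{N^{-1}W(\he_{ij})f(T_{ij})^2}{\mathbf{G}_\lambda(f)+\lambda\|f^{(r)}\|^2}.
\end{align*}
Each summand is at most one. By \eqref{eq:taylor}, and a passage to the limit for infinite weights,
\begin{align}
\label{eq:tracebound}
\tau(\lambda)\leq rl+\sum_{i,j}\min\Big(1,\frac{Cl^{1-2r}}{N\lambda|\he_{ij}(\lambda)|}\Big), \qquad l\geq1 .
\end{align}
As $\lambda\to\infty$ with the data fixed, $\hm_\lambda$ stays bounded and its limit points are polynomials of degree below $r$. Since the noise has a density, almost surely no such polynomial passes through more than $r$ data points. Taking $l=1$ proves Part 2.

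For Part 3 we may assume that $m\leq K$, since otherwise $\tau(\lambda)/N\leq C/n$. Take $l=\lceil(\log n/\lambda)^{1/(2r)}\rceil$, so that $d(\lambda)\leq Cl$ and $l\asymp N\nu$. Then \eqref{eq:tracebound} gives
\begin{align}
\label{eq:phi}
\tau(\lambda)\leq rl+\sum_{i,j}\varphi(\he_{ij}(\lambda)), \qquad \varphi(y)=\min(1,u/|y|), \qquad u=\frac{Cl}{N\log n}.
\end{align}
Put $x^2=\Delta_n+\nu$ and $k=k_\lambda$. By \eqref{eq:basic} and \eqref{eq:lin}, $\|\hm_\lambda-f_k\|_\lambda=\Op(x)$. For a constant $A$, let $\mu^A$ be the minimizer of smallest $\mathcal{L}^2$ norm of the objective in \eqref{eq:est} over the deterministic ball $\{f\in S:\|f-f_k\|_\lambda\leq Ax\}$. It equals $\hm_\lambda$ whenever $\hm_\lambda$ lies in this ball. It is thus enough to prove, for each fixed $A$, that
\begin{align}
\label{eq:goal}
\E\sum_{i,j}\varphi\big(Y_{ij}-\mu^A(T_{ij})\big)=O(Nx^2).
\end{align}

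Fix all random variables except $\zeta_{ij}=y$. Write $z(y)=(\mu^A-f_k)(T_{ij})$ and let $e(y)=y+y_0-z(y)$ be the residual, where $y_0$ is free of $y$. We claim that $z$ and $e$ are both nondecreasing. Add $\iota\|f\|^2$ to the objective, with $\iota>0$, and minimize first over the functions with a given value at $T_{ij}$. Then $z(y)$ is the unique minimizer of $\rho(y+y_0-z)+\Theta(z)$ for an extended-valued convex function $\Theta$. If $y<y'$ and $z(y)>z(y')$, exchanging the two minimizers would not increase the sum of the two objectives, by the convexity of $\rho$. This contradicts uniqueness. Interchanging the roles of $\rho$ and $\Theta$ shows that $e$ is nondecreasing. As $\iota\downarrow0$ the minimizers converge to $\mu^A$, which proves the claim.

It follows that $z$ and $e$ are Lipschitz, with $z',e'\geq0$ and $z'+e'=1$ almost everywhere. The function $z$ is bounded. By \ref{A5}, $\pi'$ is integrable, $\pi$ is bounded, and the score $\ell=-\pi'/\pi$ has mean zero and finite variance. A change of variables and an integration by parts give
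\begin{align*}
\int\varphi(e)\pi&\leq u+\int1\{|e|\leq1\}\varphi(e)e'\pi+\int z'\pi\\
&\leq u+2\|\pi\|_\infty u\{1+\log(1/u)\}+\int z\ell\pi .
\end{align*}
Sum over $i,j$ and take expectations. Since $N\leq n^2$, we have $\log(1/u)\leq C\log n$, and the first two terms contribute $O(l)=O(N\nu)$. The last term contributes
\begin{align*}
\E\sum_{i,j}\ell(\zeta_{ij})(\mu^A-f_k)(T_{ij})\leq Ax\bigg[\sum_{k'}h_{k'}\,\E\Big\{\sum_{i,j}\ell(\zeta_{ij})e_{k'}(T_{ij})\Big\}^2\bigg]^{1/2}\leq CAx\{Nd(\lambda)\}^{1/2}.
\end{align*}
This is $O(Nx^2)$ because $d(\lambda)\leq CN\nu$. Hence \eqref{eq:goal} holds, and \eqref{eq:phi} completes the proof.
\end{proof}

\end{document}
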